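\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fam}{\mathcal{W}}
\newcommand{\Ch}{\mathcal{L}}
\newcommand{\spn}[1]{\langle #1\rangle}
\title{51 Additions per Recursive Step Are Optimal for Rank-23\\
$3\times3$ Winograd Designs and Their Flips, over Every Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that $51$ additions per recursive step, the record for
rank-23 $3\times3$ matrix multiplication in the alternative-basis
model, is optimal for an entire method of construction.  Sidebottom
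(arXiv:2611.12907) established this bound by computer for a finite
database.  Our bound holds over every field, in all bases, and with
scalar multiplications free.  A \emph{Winograd design} computes nine
row-by-column products, each either directly or through Winograd's
identity with three multiplications borrowed from the others.  We show
that such a design has rank at least $23$, that those of rank $23$ lie,
up to symmetry, in one explicit family closed under flips, and that
every member of the family needs $51$ additions.  The family contains
the $51$-addition schemes printed by Stapleton and Perminov and by
Sidebottom, and the $55$-addition record scheme of the flat model.
It also yields new programs valid over every ring.  The flat-record
scheme runs with $52$ additions per step and three conversion
additions, which settles Sidebottom's question whether its optimum is
$52$ or $53$.  All four known leg profiles of cost $51$ are realized,
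including $(11,13,13)$, previously known only over $\F_2$.  The lower
bound does not cover schemes outside the family.
\end{abstract}

\section{Introduction}\label{sec:intro}

A bilinear scheme of rank $r$ multiplies two $3\times3$ matrices with
$r$ products, each a linear form in $A$ times a linear form in $B$.
Laderman's rank $23$~\cite{Laderman} has not been improved, and a
recent preprint shows it optimal over $\F_2$~\cite{Tomar}.  There are
tens of thousands of known inequivalent schemes of this
rank~\cite{HKS,Perminov}, and they are compared by their additions in
two models.

\paragraph{The flat model.}  Every addition and subtraction is
charged.  Sun's count of $56$~\cite{Sun} was lowered to $55$ by
Sidebottom~\cite{S55} and by Karunaratne and Idamekorala~\cite{KI},
on a scheme of Perminov in the class \texttt{i19w225c4efh} of the
Heule--Kauers--Seidl (HKS) database~\cite{HKS}.

\paragraph{The alternative-basis model.}  Karstadt and
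Schwartz~\cite{KS} leave out the cost of changing bases on the inputs
and the output, since it is of lower order in a recursive algorithm.
Nielsen~\cite{Nielsen} reached $52$ additions per step, and Stapleton
and Perminov~\cite{SP} reached $51$.  Sidebottom~\cite{S51} then
excluded $50$ for the whole HKS database by exact search.  He found
four classes at $51$, all with the same rank spectrum, and one of them
resisted lifting from $\F_2$ to $\Z$.  He asked for a structural lower
bound, for an explanation of this concentration, and whether the
flat-record class costs $52$ or $53$ over arbitrary rings.  The
optimality results in these papers concern finitely many classes.
They leave open whether one could reach $50$ by deforming a record
scheme, by flipping it out of the database, or by changing the field.

\paragraph{Related constructions.}  The identity we use underlies
Winograd's variant of Strassen's algorithm~\cite{Strassen,Winograd}.
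Sharing products between overlapping copies of such an identity is the
idea of Hopcroft and Kerr~\cite{HK}, and Sedoglavic~\cite{Sedoglavic}
built Laderman's scheme from copies of Strassen's.  Flips are due to
Kauers and Moosbauer~\cite{KM}.  Parametrized rank-23 families appear
in~\cite{JM,HKS}; we have not compared ours with them.  What is new
here is the characterization of the family and its additive cost.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{One family behind both records}
  (Section~\ref{sec:family}).  It has twelve fixed products, depending
  on two parameters, and three small blocks that may be decomposed
  freely.  It is closed under flips and contains the schemes printed
  in \cite{SP,S51,KI}, up to symmetry.
\item \textbf{A classification} (Section~\ref{sec:designs}).  Over any
  field, a Winograd design has rank at least $23$, and one of rank $23$
  is equivalent to a member of the family.
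\item \textbf{A sharp lower bound} (Section~\ref{sec:lower}).  Over
  any field, every member needs $51$ additions per step, even with free
  scalar multiplications.  The bases are arbitrary, so the bound
  includes the free-vector bases that the signed searches
  of~\cite{S51} could not exhaust.
\item \textbf{New ring-valid programs} (Section~\ref{sec:programs}).
  Two binary choices in the blocks give all four known leg profiles of
  cost $51$, over $\Z$.  One flip of Stapleton and Perminov's scheme
  gives the flat-record scheme, with a program of $52+3=55$ additions.
  Its per-step count $52$ is optimal for that class.
\end{enumerate}

\section{The cost model}\label{sec:model}

We write a scheme over a field $\F$ as a decomposition
$\sum_{m=1}^{23}u_mv_mw_m$ of the trilinear form of matrix
multiplication.  The left forms $u_m$, the right forms $v_m$ and the
output forms $w_m$ are its three \emph{legs} $A,B,C$.  Each leg spans a
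space of dimension $9$.  When counting or naming forms, we identify
proportional ones.  The distinct forms of a leg are its \emph{targets}.

A \emph{chain} for a leg starts from any nine vectors, appends linear
combinations of two earlier vectors, and must list every target.  Let
$\alpha_A,\alpha_B,\alpha_C$ be the least numbers of appended vectors.
By the transposition principle~\cite[Ch.~13]{BCS}, assembling nine
outputs from $23$ products takes $\alpha_C+14$ additions in the best
basis.  As in~\cite{S51}, the per-step cost is therefore
\[
\alpha_A+\alpha_B+\alpha_C+14 .
\]
The symmetries of matrix multiplication permute the legs and act on
them by invertible linear maps, so equivalent schemes have equal cost.
Our upper bounds use only the operations $\pm x\pm y$ and unimodular
bases, with negation free, and so hold over every ring.  Such programs
reduce modulo $2$, so a lower bound over $\F_2$ covers all integer lifts.

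A shortest chain has no zero or proportional entries.  Call its
non-target entries \emph{helpers}, whether they are starting vectors or
not.  With $d$ targets and $s$ helpers, its cost is $d-9+s$.  A
\emph{triple} is a linear relation with exactly three nonzero
coefficients among its entries; equivalently, three collinear
projective points.  The next lemma is a linear-algebra form of the
triple counting in~\cite[Appendix~B]{S51}.

\begin{lemma}[triples span the relations]\label{lem:triples}
Let $S$ be a subset of a shortest chain $\Ch$, and let $\Ch\setminus S$
span a subspace of codimension $c$.  The coefficient vectors of the
triples, restricted to $S$, span a space of dimension $|S|-c$.
\end{lemma}

\begin{proof}
Each appended vector gives a triple in which it is the latest entry.
These $|\Ch|-9$ relations are independent, so they span all relations
on $\Ch$.  The relations that vanish on $S$ form a space of dimension
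$|\Ch|-|S|-(9-c)$.  Subtract.
\end{proof}

\section{The family}\label{sec:family}

Let $a_i=(a_{i1},a_{i2},a_{i3})$ be the rows of $A$ and
$b_k=(b_{1k},b_{2k},b_{3k})^\top$ the columns of $B$.  For nonzero
$\lambda,\mu\in\F$, define three more rows and three more columns:
\[
\begin{aligned}
p&=a_1-a_2,& e&=a_3+\lambda a_1,& g&=a_3+a_2,\\
q&=b_2-b_1,& h&=b_3+b_1,& f&=b_3+\mu b_2.
\end{aligned}
\]
Subscripts on these six letters denote coordinates.  With variables
$D_i,E_i$, put
\begin{equation}\label{eq:T}
\begin{split}
T={}&(a_1b_1)D_1+(a_2b_2)D_2+(pq)D_3+(eh)D_4+(gf)D_5\\
&+(a_2b_1)E_1+(a_3h)E_2+(gb_3)E_3+(a_3b_3)E_4.
\end{split}
\end{equation}
Four of the nine inner products are entries of $AB$.  The others, in
the order $pq,a_3h,gb_3,eh,gf$, successively determine the entries
$12,31,23,13,32$.  So $T$ is matrix multiplication in another output
basis.

\begin{table}[ht]
\centering\small
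\caption{The core (left) and the blocks $X,Y,Z$ (right).  Here
$\xi=E_3+E_4$, $\eta=E_2+E_4$ and $\zeta=E_1+E_4$.}
\label{tab:scheme}
\begin{tabular}{rlll@{\qquad}crlll}
\toprule
$m$&$u_m$&$v_m$&$w_m$&&$m$&$u_m$&$v_m$&$w_m$\\
\midrule
1&$a_{12}$&$b_{21}+b_{31}$&$D_1+E_1$&$X$&13&$g_1$&$b_{13}-b_{23}$&$\xi$\\
2&$a_{13}-a_{12}$&$b_{31}$&$D_1-\lambda E_2$&&14&$g_1$&$f_1-f_2$&$D_5$\\
3&$a_{22}-a_{23}$&$b_{22}$&$D_2+E_1$&&15&$g_3-g_1-g_2$&$f_3$&$D_5$\\
4&$a_{23}$&$b_{22}+b_{32}$&$D_2-\mu E_3$&$Y$&16&$a_{31}+a_{32}$&$h_1$&$\eta$\\
5&$p_2$&$q_2$&$D_3+E_1$&&17&$e_1+e_2$&$h_1$&$D_4$\\
6&$e_3-e_2$&$h_1-h_2$&$D_4+E_2$&&18&$e_3$&$h_3-h_1+h_2$&$D_4$\\
7&$g_1+g_2$&$f_2+f_3$&$D_5+E_3$&$Z$&19&$a_{11}$&$b_{11}$&$D_1$\\
8&$a_{33}$&$b_{33}$&$E_2+E_3+E_4$&&20&$a_{21}$&$b_{12}$&$D_2$\\
9&$u_1-u_4$&$v_2+v_3$&$-E_1$&&21&$a_{21}$&$b_{11}$&$\zeta$\\
10&$u_8+\lambda u_2$&$v_6-v_2$&$-E_2$&&22&$p_1$&$q_1$&$D_3$\\
11&$u_7-u_4$&$v_8+\mu v_4$&$-E_3$&&23&$p_3$&$q_3$&$D_3$\\
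12&$u_{11}-u_3$&$v_{10}+v_1$&$-E_4$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:correct}
The $23$ products of Table~\ref{tab:scheme} sum to $T$.
\end{proposition}

\begin{proof}
Each $D_i$ occurs in three products, whose sum expands to the inner
product in~\eqref{eq:T}.  For the $E_i$ we use Winograd's identity
\begin{equation}\label{eq:W}
\begin{split}
x_1y_1+x_2y_2={}&(x_1+\tilde x_1)(y_1-y_2)+(x_1+x_2)(y_1+\tilde y_1)
 +\tilde x_1\tilde y_1\\
&-(x_1+x_2+\tilde x_1)(y_1-y_2+\tilde y_1).
\end{split}
\end{equation}
The coefficient of $E_i$ in the table is the right side of
\eqref{eq:W} plus one product $x_3y_3$, with
\[
\begin{array}{c|llllll|l}
&x_1&x_2&y_1&y_2&\tilde x_1&\tilde y_1&x_3y_3\\ \hline
E_1&a_{22}&-a_{23}&b_{21}&-b_{31}&p_2&q_2&u_{21}v_{21}\\
E_2&a_{33}-a_{32}&a_{32}&h_3&v_{18}&\lambda u_2&-b_{31}&u_{16}v_{16}\\
E_3&g_3&-u_{15}&b_{23}+b_{33}&b_{23}&-a_{23}&\mu v_4&u_{13}v_{13}\\
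E_4&a_{31}&a_{32}&b_{13}&b_{23}&a_{21}&b_{11}&u_8v_8
\end{array}
\]
In each line $x_1y_1+x_2y_2+x_3y_3$ is the required inner product.
\end{proof}

Let $X,Y,Z$ be the sums of products $13$--$15$, $16$--$18$ and
$19$--$23$.  Write $X_A$ for the span of the left forms of $X$ in the
table, and likewise for the other blocks and legs.  The family
$\Fam(\lambda,\mu)$ consists of the twelve core products together with
\emph{any} decompositions of $X,Y,Z$ into $3,3,5$ products with factors
in these spans.  The symbols $u_m,v_m,w_m$ always refer to the table.

The \emph{mirror} exchanges $a_1,a_2,a_3$ with $b_2,b_1,b_3$ and negates
their second coordinates.  It also exchanges $D_1\leftrightarrow D_2$,
$D_4\leftrightarrow D_5$ and $E_2\leftrightarrow E_3$.  By inspection it
takes $\Fam(\lambda,\mu)$ to $\Fam(\mu,\lambda)$, swapping the two input
legs and the blocks $X$ and $Y$.

\paragraph{Coordinates.}  On the left leg use the basis
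$u_1,u_2,u_3,u_4,u_8,u_{12},u_6,a_{11},a_{21}$.  Then
\begin{equation}\label{eq:left}
\begin{aligned}
u_5&=u_1-u_3-u_4,& u_9&=u_1-u_4,& u_{23}&=u_1+u_2-u_4,\\
u_7&=u_{12}+u_3+u_4,& u_{11}&=u_{12}+u_3,& u_{15}&=u_8-u_{12}-u_3,\\
u_{18}&=u_8+\lambda(u_1+u_2),& u_{10}&=u_8+\lambda u_2,& g_1&=u_6+u_{12}-u_{10},
\end{aligned}
\end{equation}
and, with $u_{16}=u_{12}-a_{21}$,
\[
X_A=\spn{g_1,u_{15}},\qquad
Y_A=\spn{u_{16},\,a_{11}+u_1,\,u_{18}},\qquad
Z_A=\spn{a_{11},a_{21},u_{23}}.
\]
On the output leg, $X_C=\spn{\xi,D_5}$, $Y_C=\spn{\eta,D_4}$ and
$Z_C=\spn{\zeta,D_1,D_2,D_3}$.  Their direct sum is a hyperplane
$\Omega$ not containing $E_4$.  Each core form $w_m$ is proportional to
$\nu_m-E_4$, where $\nu_m\in\Omega$ is
\begin{equation}\label{eq:nu}
\begin{aligned}
\nu_9&=\zeta,&\nu_1&=\zeta+D_1,&\nu_3&=\zeta+D_2,&\nu_5&=\zeta+D_3,\\
\nu_{10}&=\eta,&\nu_2&=\eta-D_1/\lambda,&\nu_6&=\eta+D_4,&\nu_8&=\xi+\eta,\\
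\nu_{11}&=\xi,&\nu_4&=\xi-D_2/\mu,&\nu_7&=\xi+D_5,&\nu_{12}&=0.
\end{aligned}
\end{equation}

\begin{lemma}[the blocks]\label{lem:blocks}
In every member, $g_1$ is a left form of $X$.  If $Z$ has only four
output forms, the repeated one is $D_3$.  No block can be written with
fewer products, and $\Fam(\lambda,\mu)$ is closed under flips.
\end{lemma}

\begin{proof}
Since $\dim X_B=3$, the block $X$ needs three products, and their
tensors $u\otimes w$ form a basis of
$\spn{g_1\otimes\xi,\ g_1\otimes D_5,\ u_{15}\otimes D_5}$.  One of them
involves $g_1\otimes\xi$, and having rank one it has $u=g_1$.  The
block $Y$ is the mirror image.

The output coefficients of $Z$ span $M_0\oplus\spn{p_1q_1+p_3q_3}$,
where $M_0=\spn{a_{11}b_{11},a_{21}b_{12},a_{21}b_{11}}$.  An element
outside $M_0$ is block diagonal in the bases $(a_{11},a_{21};p_3)$ and
$(b_{11},b_{12};q_3)$.  It contains both $a_{11}b_{12}$ and $p_3q_3$, so
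its rank is at least two.  Hence four products do not suffice.  If five
products have four output forms, the coefficients of the three
unrepeated forms lie in $M_0$.  Reducing modulo $M_0$ shows that the
fourth form is $D_3$.

A flip replaces two products $uvw+uv'w'$ with a common factor by
$u(v+\kappa v')w+uv'(w'-\kappa w)$, with any leg in the role of $u$.
By \eqref{eq:left}, \eqref{eq:nu} and the mirror, on each leg the core
forms are distinct, the three block spans are independent, and no block
span contains a core form.  So every flip takes place inside a block.
\end{proof}

\section{Winograd designs}\label{sec:designs}

We now show that the way Table~\ref{tab:scheme} was built leaves no
other choice.  A \emph{row} is a nonzero linear combination $x$ of the
rows of $A$, and a \emph{column} $y$ is defined likewise for $B$.  A
\emph{Winograd design} consists of nine \emph{outputs} $xy$ forming a
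basis of the span of the entries of $AB$.  Each output has its own dual
coordinates on the inner index, so that $xy=x_1y_1+x_2y_2+x_3y_3$, and
is of one of two kinds.
\begin{itemize}
\item A \emph{direct} output owns the three \emph{terms} $x_ny_n$ and
  is computed as their sum.
\item A \emph{derived} output owns the single term $x_3y_3$.  The rest
  is computed by~\eqref{eq:W}, for some row $\tilde x$ and column
  $\tilde y$.  The first three products on the right of~\eqref{eq:W}
  must be nonzero multiples of terms owned by other outputs, so only
  the last is a new multiplication.
\end{itemize}
A design with $k$ derived outputs is a scheme of rank $27-k$.
Table~\ref{tab:scheme} is a design with $k=4$.

\begin{theorem}[classification]\label{thm:class}
Over any field, a Winograd design has at most four derived outputs.
If it has four, it is equivalent to a member of some
$\Fam(\lambda,\mu)$.
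\end{theorem}

\begin{proof}
\emph{Squares.}  A derived output $P=xy$ borrows from the outputs
$c=(x+\tilde x)y$, $r=x(y+\tilde y)$ and $o=\tilde x\tilde y$, up to
scalars.  Since $c,r\ne P$, the spaces $L=\spn{x,\tilde x}$ and
$L'=\spn{y,\tilde y}$ are planes.  The four outputs are a basis of the
\emph{square} $L\otimes L'$.  Among them only $P,r$ share a row and only
$P,c$ share a column, so the square determines $P$.

Spans of outputs intersect in the span of their common outputs, and
any two planes in $\F^3$ meet.  So two distinct squares share one or two
outputs.  They share two exactly when their planes $L$, or their planes
$L'$, agree.  If $L_m=L_n$, the common outputs share a column, so
$c_m=P_n$ and $c_n=P_m$.

\emph{The incidence pattern.}  Suppose there are at least four squares.
Four that met pairwise in one output would contain at least $16-6=10$
outputs.  Transposition preserves designs, because \eqref{eq:W} is
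symmetric under exchanging $x$ with $y$ and negating second
coordinates.  We may therefore assume $L_1=L_2=L$, with $c_1=P_2$ and
$c_2=P_1$.  The six outputs $P_1,r_1,o_1,P_2,r_2,o_2$ span
$L\otimes\F^3$.  Call the other three \emph{external}.

Any further square has $L_n\ne L$, since otherwise $P_n=c_1=P_2$.  It
meets $L\otimes\F^3$ in two outputs in one row, which must be $P_n,r_n$.
The rows of $o_1$ and $o_2$ differ from those of $P_1$ and $P_2$.  So
this pair is one of
\[
\{P_1,r_1\},\qquad\{P_2,r_2\},\qquad\{o_1,o_2\}.
\]
Each further square contains two of the three external outputs.  Any
two of these squares thus share an external output, and consequently
have different pairs.

The first two pairs cannot both occur.  If they did, the two squares
would have column planes $L'_1$ and $L'_2$, and their common output
would lie in the column of $P_1$.  But in the square with pair
$\{P_1,r_1\}$ we have $P_1=r_n$, which is alone in its column.

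So there are exactly four squares, and after renumbering $P_3=r_1$,
$r_3=P_1$ and $\{P_4,r_4\}=\{o_1,o_2\}$.  The common external output
lies in the column $L'_3\cap L'_4=L'_1\cap L'_4$, which is the column
of $o_1$.  In square~4 this forces $P_4=o_1$ and makes the common output
$c_4$.  In square~3 it is not $c_3$, whose column is that of $r_1$.
Hence $c_4=o_3$ and $r_4=o_2$.

Choose bases of rows and columns with $P_1=a_3b_3$, $P_4=a_2b_1$,
$c_4=a_1b_1$ and $r_4=a_2b_2$.  Rescaling $a_2,b_1$ and then $a_1,b_2$
gives $P_2=gb_3$, $P_3=a_3h$ and $o_4=pq$.  Finally $c_3=eh$ and
$r_2=gf$ for some nonzero $\lambda,\mu$.  These are the outputs
of~\eqref{eq:T}.

\emph{The terms.}  A term of $xy$ has the form $\ell(x)\ell'(y)$.  Call
$(\ell,\ell')$, up to scalars, its \emph{type}.  Write $\ell\perp\ell'$
if the coefficient vectors have dot product zero; this never holds
within one type.  Two types are \emph{orthogonal} if both cross
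pairings vanish.  Distinct terms of a direct output have orthogonal
types.  By~\eqref{eq:W}, the types that a derived output borrows are
orthogonal to its own type and satisfy
\begin{equation}\label{eq:types}
\ell_c=\ell_o\ne\ell_r,\qquad \ell'_r=\ell'_o\ne\ell'_c,\qquad
\ell_r\perp\ell'_c .
\end{equation}
Use the inner coordinates of $P_1$.  Since $P_1$ borrows from
$P_2,P_3,P_4$, the four derived outputs own the types
$(x_3,y_3)$, $(x_1,y_1-y_2)$, $(x_1+x_2,y_1)$ and $(x_1,y_1)$, in order.

Apply~\eqref{eq:types} to $P_3$, where $r_3=P_1$.  After rescaling the
third coordinate, it borrows $(x_3-x_2,y_3)$ from $a_1b_1$ and
$(x_3-x_2,y_1-y_2)$ from $eh$.  Apply it to $P_2$, where $c_2=P_1$.  It
borrows $(x_3,y_3+\kappa y_2)$ from $a_2b_2$ and
$(x_1+x_2,y_3+\kappa y_2)$ from $gf$, for some $\kappa\ne0$.

The types that $P_4$ borrows from $a_1b_1$ and $a_2b_2$ are orthogonal
to $(x_1,y_1)$, and are equal or orthogonal to those just found there.
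Thus
\[
(\ell_c,\ell'_c)\in\{(x_3-x_2,y_3),\ (x_2,y_2+y_3)\},\qquad
(\ell_r,\ell'_r)\in\{(x_3,y_3+\kappa y_2),\ (x_2-\kappa x_3,y_2)\}.
\]
The condition $\ell_r\perp\ell'_c$ forces the second option in both
sets, and $\kappa=1$.  Then $P_4$ borrows $(x_2,y_2)$ from $pq$.

The borrowed outputs and types determine each instance
of~\eqref{eq:W}, so the four instances are those of
Proposition~\ref{prop:correct}.  Two terms of each of $a_1b_1$ and
$a_2b_2$ are known, which determines the third.  The remaining two
terms of $gf$, $eh$ and $pq$ decompose the rank-two forms given by
products $14$--$15$, $17$--$18$ and $22$--$23$.  So the scheme is in
$\Fam(\lambda,\mu)$.
\end{proof}

\section{The 51-addition lower bound}\label{sec:lower}

The input legs of a member cost at least $12$ each, and its output leg
at least $11$.  This alone gives $49$.  The other two additions arise
because the legs need incompatible decompositions of the blocks.  Write
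$n_A(X)$ for the number of distinct left forms of $X$, and similarly
for the other blocks and legs.

\begin{lemma}[the left leg]\label{lem:left}
Let a shortest left chain of a member have $s$ helpers.
\begin{enumerate}
\item[(a)] We have $s\ge1$ and
  $\alpha_A=11+s+(n_A(X)-2)+(n_A(Z)-3)\ge12$.
\item[(b)] If $s=1$ and $n_A(X)=2$, the left forms of $X$ are
  $g_1,u_{15}$.
\item[(c)] Suppose $\alpha_A=12$ and the only right forms of $Y$ are
  $h_1,v_{18}$.  Then the left forms of $Y$ are
  $u_{16},\,a_{11}+u_1,\,u_{18}$, and those of $Z$ are
  $a_{11},a_{21},p_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Gamma=\spn{u_1,u_2,u_3,u_4,u_8,u_{12}}$,
$H=\Gamma+\spn{a_{11},a_{21}}$ and
$\delta=g_1-u_6=u_{12}-u_8-\lambda u_2$.  The hyperplane $H$ is spanned
by targets.  The targets outside it are $u_6$ and forms
$g_1+\kappa u_{15}$ of $X$.  Those in $H\setminus\Gamma$ belong to $Y$
or $Z$.  Those in $\Gamma$ are among
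\[
u_1,u_2,u_3,u_4,u_5,u_9,u_{23};\qquad u_8,u_{10},u_{18};\qquad
u_{12},u_{11},u_7;\qquad u_{15}.
\]
These four groups involve neither of the coordinates $u_8,u_{12}$, only
the first, only the second, and both.  From~\eqref{eq:left} we get:
\begin{enumerate}
\item[(F1)] No vector
  $\delta+\kappa u_{15}=(1-\kappa)(u_{12}-u_8)-\lambda u_2-\kappa u_3$
  is a target.
\item[(F2)] Take two targets in $\Gamma$ other than $u_{15}$.  If their
  span contains $\delta$, they are $u_{10},u_{12}$.  If it contains
  $u_{15}$, they are $u_8,u_{11}$.
\end{enumerate}
For (F2), one target must come from the second group and one from the
third, and the coordinates $u_1,\dots,u_4$ decide which.

(a) Since $n_A(Y)=3$, there are $15+n_A(X)+n_A(Z)$ targets.  This gives
the formula, in which both brackets are nonnegative.  The targets other
than $u_6$ span the whole space, so $u_6$ lies in a triple by
Lemma~\ref{lem:triples}.  If $s=0$, this triple contains a form
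$g_1+\kappa u_{15}$, and only one because $u_6\notin X_A$.  Its third
point is then $\delta+\kappa u_{15}$, contrary to (F1).

(b) Suppose instead that the forms are $g_1$ and
$g'=g_1+\kappa u_{15}$ with $\kappa\ne0$.  Let $\theta$ be the helper
and $S=\{u_6,g_1,g'\}$.  The set $S$ is independent, and the three lines
joining its points meet $H$ in the distinct non-targets $\delta$,
$u_{15}$ and $\delta+\kappa u_{15}$.  If $\theta\in H$, at most one
triple meets $S$, whereas Lemma~\ref{lem:triples} requires two.

So $\theta\notin H$, and three triples must meet $S\cup\{\theta\}$.
Each lies on a line from $\theta$ to a point of $S$, and each such line
carries at most three entries of the chain.  Hence the three lines are
distinct and meet $H$ in targets.  Scale $\theta$ so that these targets
are
\[
t=u_6-\theta,\qquad t'=g_1-\theta,\qquad t''=g'-\theta .
\]
Then $t'-t=\delta$ and $t''-t'=\kappa u_{15}$, so all or none of them
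lie in $\Gamma$.  If none do, then $u_{15}\in Y_A+Z_A$, which is false.
If all do, (F2) puts $t'$ in both $\{u_{10},u_{12}\}$ and
$\{u_8,u_{11}\}$, a contradiction.

(c) By (a) and (b), there is one helper $\theta$, $n_A(Z)=3$, and the
only targets outside $H$ are $u_6,g_1$.  Comparing the coefficients of
$h_1$ and $v_{18}$ in $Y$ shows that one of its left forms is $u_{18}$
and the other two span $\spn{u_{16},a_{11}+u_1}$.  Let $S$ consist of
these two forms and the three forms of $Z$.  It is independent and
contains every target in $H\setminus\Gamma$.  With
$\Gamma'=\Gamma+\spn{u_6}$,
\[
N:=\spn{S}\cap\Gamma'=\spn{u_1,u_{12},u_{23}},\qquad \delta\notin N .
\]

We claim that $\theta\in\Gamma'\setminus N$.  If $\theta\in H$, the
triple through $u_6$ forces $\theta=\delta$.  If $\theta\notin H$, two
triples meet $\{u_6,g_1,\theta\}$.  As in (b), $u_6-\theta$ and
$g_1-\theta$ are then targets in $H$.  They differ by
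$\delta\notin\spn S$, so they lie in $\Gamma$.  This proves the claim.

The entries outside $S$ therefore span $\Gamma'$, of codimension $2$.
The part of a triple supported on $S$ sums to a vector of $N$, and by
Lemma~\ref{lem:triples} these vectors span $N$.  If the triple has one
point in $S$, that point lies in $N$ and is $u_{23}$.  If it has two,
the vector is its third point.  This is an entry of the chain in
$N\setminus S$, hence $u_1$ or $u_{12}$.

All three vectors must occur.  So $u_{23}=p_3$ is in $S$, and each of
$u_1,u_{12}$ is a combination of two members of $S$.  Their unique
decompositions in $Y_A\oplus Z_A$ are $u_1=(a_{11}+u_1)-a_{11}$ and
$u_{12}=u_{16}+a_{21}$.  This identifies the other four members.
\end{proof}

\begin{lemma}[the output leg]\label{lem:out}
Every member has $\alpha_C\ge11$.
\begin{enumerate}
\item[(a)] If $\alpha_C=11$ and $n_A(Z)=3$, then $p_1$ is a left form of
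  $Z$ and $n_B(Z)=4$.
\item[(b)] We have $\alpha_C\ge13$ if the output forms of the blocks are
\begin{equation}\label{eq:bad}
\xi+D_5,\ D_5;\qquad \eta+D_4,\ D_4;\qquad
\zeta+D_3,\ D_1-D_3,\ D_2-D_3,\ D_3 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
There are at least $12+2+2+4=20$ targets, so $\alpha_C\ge11$.

(a) There are exactly $20$ targets and no helper, and the eight block
forms are a basis of $\Omega$.  No three points of~\eqref{eq:nu} are
collinear.  Indeed, their $(\xi,\eta,\zeta)$-parts are $0/1$ vectors,
three distinct $0/1$ vectors are never collinear, and the points with a
given part are affinely independent.  So every triple consists of two
core forms $w_m,w_n$ and a block form $\nu_m-\nu_n$.  Join $m$ to $n$
when this happens.  Lemma~\ref{lem:triples}, applied to the core, says
that the incidence matrix of this graph on twelve vertices has rank
$11$.  So the graph is connected.

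An edge requires $\nu_m-\nu_n$ to lie in a single block span.  The only
possible neighbor of $2$ is thus $10$, and that of $4$ is $11$.  Hence
$D_1$ and $D_2$ are targets.  The set $\{1,3,5,9\}$ can be joined to the
rest only through $12$, so some
$\omega\in\{\zeta,\zeta+D_1,\zeta+D_2,\zeta+D_3\}$ is a target.  By
Lemma~\ref{lem:blocks}, the five products of $Z$ have output forms
$D_1,D_2,\omega,D_3,D_3$.

If $\omega=\zeta+D_3$, the coefficient of $D_3$ is
$p_1q_1-a_{21}b_{11}+p_3q_3$.  It has rank three, which is impossible.
Otherwise that coefficient is $p_1q_1+p_3q_3$, so its two products have
factors spanning $\spn{p_1,p_3}$ and $\spn{q_1,q_3}$.  The other
coefficients are
\[
\begin{array}{l|lll}
&D_1&D_2&\omega\\ \hline
\omega=\zeta&a_{11}b_{11}&a_{21}b_{12}&a_{21}b_{11}\\
\omega=\zeta+D_1&p_1b_{11}&a_{21}b_{12}&a_{21}b_{11}\\
\omega=\zeta+D_2&a_{11}b_{11}&a_{21}q_1&a_{21}b_{11}
\end{array}
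\]
The first and third lines have $n_A(Z)=4$.  The second gives the claim.

(b) Use the basis formed by~\eqref{eq:bad} and $E_4$.  Five of its
coordinates are nonzero on exactly the following targets, where each
list begins with the basis vector concerned:
\[
\begin{gathered}
\{D_1-D_3,w_1,w_2\},\qquad\{D_2-D_3,w_3,w_4\},\qquad\{D_3,w_9,w_2,w_4\},\\
\{D_4,w_{10},w_8,w_2\},\qquad\{D_5,w_{11},w_8,w_4\}.
\end{gathered}
\]
No relation among targets meets a list exactly once.  So a relation
involving $w_2$ or $w_4$ has at least four terms, and one involving both
has at least five.

Suppose there is at most one helper $\theta$.  By
Lemma~\ref{lem:triples}, two triples have independent restrictions to
$\{w_2,w_4\}$.  Both must contain $\theta$.  Eliminating $\theta$ gives
a relation among targets that involves $w_2$ or $w_4$.  If one of the
triples is $\{\theta,w_2,w_4\}$, this relation has at most three terms.
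Otherwise it has at most four terms and involves both.  Each case is
impossible, so $\alpha_C\ge20-9+2$.
\end{proof}

\begin{theorem}[lower bound]\label{thm:lower}
Over any field, every member of $\Fam(\lambda,\mu)$ needs at least $51$
additions per step, in all bases and with scalar multiplications free.
The same holds for every scheme obtained from a rank-23 Winograd design
by flips and symmetries.
\end{theorem}

\begin{proof}
Suppose $\alpha_A+\alpha_B+\alpha_C\le36$.  Then one input leg costs
$12$, and by the mirror we may assume $\alpha_A=12$.  In particular
$n_A(Z)=3$.

If $\alpha_C=11$, Lemma~\ref{lem:out}(a) shows that $p_1$ is a left form
of $Z$ and $n_B(Z)=4$.  Since $\alpha_B\le13$, the mirror of
Lemma~\ref{lem:left}(a) gives $n_B(Y)=2$ and exactly one helper on the
right.  By the mirror of (b), the right forms of $Y$ are $h_1,v_{18}$.
Now Lemma~\ref{lem:left}(c) excludes $p_1$, a contradiction.

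Otherwise all three legs cost $12$.  Lemma~\ref{lem:left}(b) and its
mirror supply the hypotheses of (c) and its mirror.  The three left
forms of $Y$ are independent and so determine its decomposition:
\[
Y=u_{16}h_1(\eta+D_4)+\lambda(a_{11}+u_1)h_1D_4+u_{18}v_{18}D_4 .
\]
The decomposition of $X$ is the mirror image.  The block $Z$ has left
forms $a_{11},a_{21},p_3$ and right forms $b_{11},b_{12},q_3$, so its
five products are the five monomials of
\[
Z=a_{11}b_{11}(D_1-D_3)+a_{21}b_{12}(D_2-D_3)+a_{21}b_{11}(\zeta+D_3)
+a_{11}b_{12}D_3+p_3q_3D_3 .
\]
The output forms are those of~\eqref{eq:bad}, so $\alpha_C\ge13$, again
a contradiction.  The last assertion follows from
Theorem~\ref{thm:class} and Lemma~\ref{lem:blocks}.
\end{proof}

\section{Signed programs}\label{sec:programs}

Put $u'_{15}=u_{15}+g_1$, $v'_{14}=v_{14}-v_{15}$, $v'_{18}=v_{18}+h_1$,
$\eta'=\eta+D_4$ and $\omega=\zeta+D_2$.  We use two decompositions of
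each block, which differ by one flip:
\begin{align*}
X^0&=g_1v_{13}\xi+g_1v_{14}D_5+u_{15}v_{15}D_5,\\
X^1&=g_1v_{13}\xi+g_1v'_{14}D_5+u'_{15}v_{15}D_5,\\
Y^0&=u_{16}h_1\eta'+\lambda(a_{11}+u_1)h_1D_4+u_{18}v_{18}D_4,\\
Y^1&=u_{16}h_1\eta'+(\lambda a_{11}-u_{10})h_1D_4+u_{18}v'_{18}D_4,\\
Z^0&=a_{11}b_{11}D_1+a_{21}q_1(D_2-D_3)+a_{21}b_{11}\omega+a_{11}q_1D_3+p_3q_3D_3,\\
Z^1&=a_{11}b_{11}D_1+a_{21}q_1D_2+a_{21}b_{11}\omega+p_1q_1D_3+p_3q_3D_3.
\end{align*}
Let $W_{ijk}$ be the member with blocks $X^i,Y^j,Z^k$ and
$\lambda=\mu=1$.

\begin{theorem}[programs over every ring]\label{thm:upper}
For $i,j,k\in\{0,1\}$, a scheme equivalent to $W_{ijk}$ has signed
chains from unimodular bases with leg costs
\[
(12+i+k,\quad 13-i+j,\quad 12-k).
\]
It takes $51+j$ additions per step, and its conversions from and to
ordinary coordinates take $(3-2i)+(3-2j)+(1+k)$ additions.
\end{theorem}

\begin{proof}
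Here $e=g+p$ and $f=h+q$.  Take the rows $a_1,a_2,g$, the columns
$b_1,q,h$, and the dual inner coordinates $(x_1,x_2,x_3-x_2)$ and
$(y_1,y_2+y_3,y_3)$.  These changes are unimodular.  With
$\rho=q_2+q_3$, we get $T=\sum A'_{lm}B'_{mn}C'_{ln}$ for
\[
A'=\begin{pmatrix}a_{11}&u_1&u_2\\ a_{21}&a_{22}&-u_3\\ g_1&g_2&u'_{15}\end{pmatrix},\quad
B'=\begin{pmatrix}b_{11}&q_1&h_1\\ v_1&\rho&v'_{18}\\ v_2&q_3&h_3\end{pmatrix},\quad
C'=\begin{pmatrix}D_1&D_3&D_4\\ \omega&D_2-D_3&-\eta'\\ -\xi&D_5&w_7+\eta'\end{pmatrix}.
\]
These entries are our ordinary coordinates.  Each conversion below
replaces its first operand by the result, so it is unimodular.

\emph{Left leg, $i=0$.}  Convert by $u_4=a_{22}-u_3$, $u_7=g_2+g_1$ and
$u_{15}=u'_{15}-g_1$.  Then make $11$ additions:
\[
\begin{gathered}
u_9=u_1-u_4,\quad u_5=u_9-u_3,\quad p_3=u_9+u_2,\quad
u_{11}=u_7-u_4,\quad u_{12}=u_{11}-u_3,\\
u_{16}=u_{12}-a_{21},\quad u_8=u_{15}+u_{11},\quad u_{10}=u_8+u_2,\quad
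u_{18}=u_{10}+u_1,\\
\theta=g_1-u_{12},\quad u_6=\theta+u_{10}.
\end{gathered}
\]

\emph{Left leg, $i=1$.}  Convert by $u_4=a_{22}-u_3$ only.  Compute
$u_7=g_1+g_2$, then the first six forms above, and then
\[
\theta=u'_{15}+p_3,\quad u_{18}=\theta+g_2,\quad u_6=\theta-u_5,\quad
u_{10}=u_{18}-u_1,\quad u_8=u_{10}-u_2 .
\]
This makes $12$ additions.  For either $i$, one more gives $a_{11}+u_1$
or $a_{11}-u_{10}$, according to $j$.  If $k=1$, one more gives
$p_1=a_{11}-a_{21}$.

\emph{Right leg, $j=0$.}  Convert by $v_{15}=h_3+q_3$, $v_4=\rho+v_1$
and $v_{18}=v'_{18}-h_1$.  Then make $12$ additions:
\[
\begin{gathered}
v_9=v_4-q_3,\quad v_5=v_9-v_1,\quad v_3=v_9-v_2,\quad
v_{11}=v_{15}+v_3,\quad v_8=v_{11}-v_4,\\
v_{10}=v_8-v_{18},\quad v_6=v_{10}+v_2,\quad v_{12}=v_{10}+v_1,\quad
v_{13}=v_{12}-b_{11},\\
\theta=v_{12}-v_{11},\quad v_7=h_1-\theta,\quad v'_{14}=\theta+q_1 .
\end{gathered}
\]

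\emph{Right leg, $j=1$.}  Convert by $v_{15}=h_3+q_3$ only.  Compute
$v_4=\rho+v_1$, then the first five forms above, and then
\[
\begin{gathered}
v_7=\rho+v'_{18},\quad \theta=h_1-v_7,\quad v'_{14}=\theta+q_1,\quad
v_{12}=\theta+v_{11},\\
v_{13}=v_{12}-b_{11},\quad v_{10}=v_{12}-v_1,\quad v_6=v_{10}+v_2 .
\end{gathered}
\]
This makes $13$ additions.  For either $j$, if $i=0$, one more gives
$v_{14}=v'_{14}+v_{15}$.

\emph{Output leg.}  Convert by $w_7=C'_{33}-\eta'$.  Form
$D_2=C'_{22}+D_3$, as a conversion if $k=1$ and as a step of the chain
if $k=0$.  Then make $11$ additions:
\[
\begin{gathered}
E_3=w_7-D_5,\quad w_4=D_2-E_3,\quad E_4=\xi-E_3,\quad w_6=\eta'-E_4,\\
E_2=w_6-D_4,\quad w_2=D_1-E_2,\quad w_8=E_2+\xi,\quad w_3=\omega-E_4,\\
E_1=w_3-D_2,\quad w_1=D_1+E_1,\quad w_5=D_3+E_1 .
\end{gathered}
\]
Transposition adds $14$ additions to this chain and none to its
conversions.  All identities hold over $\Z$ with the factor from $A'$
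on the left, so the programs are valid over every ring.
\end{proof}

\begin{table}[ht]
\centering\small
\caption{Five of the programs.  One-shot cost is the per-step cost plus
the conversions.}
\label{tab:programs}
\begin{tabular}{llrlrl}
\toprule
scheme&legs&per step&conversions&one-shot&earlier, with these legs in some order\\
\midrule
$W_{100}$&$(13,12,12)$&$51$&$1+3+1$&$56$&one-shot $56$~\cite{SP}\\
$W_{101}$&$(14,12,11)$&$51$&$1+3+2$&$57$&one-shot $68$~\cite{S51}\\
$W_{000}$&$(12,13,12)$&$51$&$3+3+1$&$58$&one-shot $62$~\cite{S51}\\
$W_{001}$&$(13,13,11)$&$51$&$3+3+2$&$59$&over $\F_2$ only~\cite{S51}\\
$W_{110}$&$(13,13,12)$&$52$&$1+1+1$&$\mathbf{55}$&$52$ or $53$ per step over $\Z$~\cite{S51}\\
\bottomrule
\end{tabular}
\end{table}

The program for $W_{100}$ is essentially that of Stapleton and
Perminov, and the others are adapted from it.  For $j=0$,
Theorem~\ref{thm:lower} shows that all three leg counts are exact over
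every field.  The flip in $X$ moves one addition between the two input
legs, and the flip in $Z$ moves one between the left leg and the output
leg.  These two moves produce exactly the four profiles
of~\cite[Table~1]{S51}.

Appendix~\ref{app:published} identifies $W_{100}$ and $W_{000}$, modulo
$2$, with the two $51$-classes whose programs have been printed.  The
schemes $W_{101}$ and $W_{001}$ have the profiles of
\texttt{i12w227c23ci-012} and \texttt{i12w219c23fg}.  We have not tested
them for equivalence with those database entries.

\begin{corollary}[the flat-record class]\label{cor:52}
The ring-valid per-step optimum of the class \texttt{i19w225c4efh} is
$52$.  It is attained by a program whose one-shot cost is $55$.
\end{corollary}

\begin{proof}
By Appendix~\ref{app:published}, $W_{110}$ is equivalent to the scheme
of~\cite{KI}, which represents this class~\cite{S51}.
Theorem~\ref{thm:upper} gives the program.  For the lower bound, work
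over any field, in particular $\F_2$.  The block $X^1$ has two left
forms and neither is $u_{15}$, so $\alpha_A\ge13$ by
Lemma~\ref{lem:left}.  The mirror argument for $Y^1$ gives
$\alpha_B\ge13$.  Finally $n_A(Z)=n_B(Z)=3$, so $\alpha_C\ge12$ by
Lemma~\ref{lem:out}(a).
\end{proof}

The parameters also give a concrete source of the sign obstructions
studied in~\cite{S51}.  The values $\mu=\pm1$ give the same scheme
modulo $2$.  In general, however,
$v'_{14}=(v_{12}-v_{11})+(\mu b_{12}-b_{11})$, so the step
$v'_{14}=\theta+q_1$ lifts only for $\mu=1$.

\section{Verification}\label{sec:verify}

The proofs use no computer search and have not been formalized.
Correctness reduces to the substitutions in
Proposition~\ref{prop:correct}, and the upper bounds to the displayed
linear identities.  The only computed facts we import are the database
names of published schemes.  The exact leg minima of $W_{100}$,
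$W_{000}$ and $W_{110}$ obtained here agree, up to the order of the
legs, with those computed over $\F_2$ in~\cite{S51}.

\section{Open problems}\label{sec:open}

(1)~Does any rank-23 scheme reach $50$?  By Theorem~\ref{thm:lower}, no
sequence of flips leads to one from the record schemes
of~\cite{SP,S51,KI}, over any field.  Good schemes do exist outside the
family: Sun's~\cite{Sun} has a leg with $19$ targets, while every leg of
a member has at least $20$.  (2)~Is $55$ the flat minimum over the whole
family?  (3)~Is every scheme with the HKS rank spectrum \texttt{i12}
equivalent to a member?  (4)~How many derived outputs can a Winograd
design have in larger formats?

\appendix

\section{The published schemes as members}\label{app:published}

Write a published scheme as a decomposition of
$\sum\mathsf A_{lm}\mathsf B_{mn}\mathsf C_{ln}$, with indices from $1$
to $3$.  A single subscript denotes a row and a superscript a column.
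In each case below, obtain $a_1,a_2,a_3$ by applying $\varphi$ to the
first three vectors, and $b_1,b_2,b_3$ by applying $\psi$ to the other
three.  Since $\varphi(t)\cdot\psi(s)=t\cdot s$, this defines a symmetry
of matrix multiplication, and \eqref{eq:T} determines the substitution
on the remaining leg.  Expanding turns our products into the published
products with the listed numbers.  The order is core, $X$, $Y$, $Z$,
with each block ordered as in Section~\ref{sec:programs}.

\paragraph{Stapleton and Perminov~\cite{SP}, products $p_m$.}
This is $W_{100}$:
\[
\begin{gathered}
(\mathsf A_2,\,-\mathsf A_3,\,\mathsf A_3-\mathsf A_1),\qquad
(\mathsf B^2,\,\mathsf B^2-\mathsf B^1,\,-\mathsf B^2-\mathsf B^3),\\
\varphi(t)=(-t_2,t_3,t_3-t_1),\qquad\psi(s)=(-s_2,s_1+s_3,-s_1),\\
6,3,7,10,17,22,12,21,11,20,13,14;\quad 2,1,0;\quad 16,18,19;\quad 5,8,9,4,15.
\end{gathered}
\]

\paragraph{Sidebottom~\cite[Appendix~A]{S51}, products \texttt{m1}--\texttt{m23}.}
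This is the member with blocks $X^0,Y^0,Z^0$ and
$(\lambda,\mu)=(-1,1)$, which equals $W_{000}$ modulo $2$:
\[
\begin{gathered}
(\mathsf C_2,\,-\mathsf C_3,\,\mathsf C_1),\qquad
(-\mathsf B_3,\,\mathsf B_1,\,\mathsf B_2),\\
\varphi(t)=(-t_2,t_1+t_2,-t_3),\qquad\psi(s)=(s_1-s_2,s_1,-s_3),\\
18,23,3,9,19,20,12,16,2,14,1,15;\quad 13,4,7;\quad 10,11,17;\quad 21,6,22,5,8.
\end{gathered}
\]

\paragraph{Karunaratne and Idamekorala~\cite[Section~5.1]{KI}, products \texttt{p01}--\texttt{p23}.}
This is $W_{110}$:
\[
\begin{gathered}
(\mathsf C_3,\,\mathsf C_2,\,-\mathsf C_1-\mathsf C_2),\qquad
(\mathsf B_2,\,\mathsf B_2-\mathsf B_1,\,-\mathsf B_2-\mathsf B_3),\\
\varphi(t)=(-t_2,t_1,t_1-t_3),\qquad\psi(s)=(-s_2,s_1+s_3,-s_3),\\
9,7,23,20,14,12,18,6,2,19,10,1;\quad 21,5,3;\quad 13,11,8;\quad 4,15,22,16,17.
\end{gathered}
\]

\end{document}
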